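\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}

\begin{document}

\title{The best constant in Talagrand's variance bound\\ on finite product spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $f$ be a function of $n$ independent random variables with a common law $\mu$ on a finite set. Talagrand's inequality bounds the variance of $f$ in terms of the $L^1$ and $L^2$ norms of its influences. Kiss showed that the best constant valid for all $n$ has order $\log(1/p_{min})$, where $p_{min}$ is the smallest mass of $\mu$.

We determine this constant exactly for every such $\mu$. It depends only on the two smallest masses, and it is attained by a function of one or two variables. For fair bits it equals $\frac34+\frac38\log 2=1.0099\ldots$, and the AND of two bits is extremal. It follows that the best universal constants in the theorems of Talagrand and of Kiss are $\frac12$ and $\frac38+\frac{3}{4\log 2}$. We also find the best constant in Kiss's corrected form of an inequality of Hatami.
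\end{abstract}

\section{Introduction and statement of results}

\subsection{Statement of the main results}

Throughout, $\Omega$ is a finite set with at least two elements, and $\mu$ is a probability measure giving positive mass to each of them. The two smallest masses, counted with multiplicity, are $p\le p'$, and $q=1-p$. For $f:\Omega^n\to\mathbb C$, let $E_if$ be the $\mu$-average of $f$ over its $i$th variable. The influence of that variable is $\Delta_if=f-E_if$. Norms and variances refer to $\mu^n$, and logarithms without a subscript are natural.

Let $K(\mu)$ be the smallest constant such that
\begin{equation}\label{eq:tal}
\Var(f)\le K(\mu)\sum_{i=1}^n\frac{\|\Delta_if\|_2^2}{\log\left(e\|\Delta_if\|_2/\|\Delta_if\|_1\right)}
\end{equation}
for all $n$ and all $f:\Omega^n\to\mathbb C$. Terms with $\Delta_if=0$ are omitted from all such sums. The known bounds can be stated as follows.

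\begin{thm}[Theorem 1.5 of \cite{Tal}, Theorem 1.3 of \cite{Kiss}]\label{thm:known}
There are universal constants $K_1,K_2$ such that $K(\mu)\le K_1\log\frac{2}{pq}$ when $|\Omega|=2$, and $K(\mu)\le K_2\log\frac1p$ for every finite $\Omega$.
\end{thm}

Kiss observed that the order $\log(1/p)$ is correct \cite[Remark 1.4]{Kiss}. Our main result gives the exact value. Put
\begin{equation}\label{eq:AB}
A=1+\frac12\log\left(\frac1{4p}+\frac1{4p'}\right),\qquad
B=\frac{1+p}{2}\left(A+\frac12\log\frac1p\right),
\end{equation}
and let $\omega\ne\omega'$ be points with masses $p$ and $p'$.

\begin{thm}\label{thm:main}
For every $(\Omega,\mu)$ as above,
\[
K(\mu)=\max\{A,B\}.
\]
If $A\ge B$, which is always the case when $|\Omega|\ge3$, then equality in \eqref{eq:tal} holds for $n=1$ and $f=\mathbf 1_\omega/p-\mathbf 1_{\omega'}/p'$. If $B>A$, then it holds for $n=2$ and $f(x_1,x_2)=\mathbf 1_\omega(x_1)\mathbf 1_\omega(x_2)$.
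\end{thm}

\begin{rem}
Both alternatives occur on two points: $A>B$ for $p=1/5$, and $B>A$ for $p=1/2$. In the latter case $K(\mu)=\frac34+\frac38\log2=1.0099\ldots$. So on the uniform cube, \eqref{eq:tal} fails with the constant $1$, but by less than one percent.
\end{rem}

\begin{cor}\label{cor:main}
\textup{(a)} The smallest admissible constants in Theorem \ref{thm:known} are
\[
K_1=\frac12,\qquad K_2=\frac38+\frac3{4\log2}=1.457\ldots.
\]
\textup{(b)} For the uniform measure on $\{0,1\}^n$ and every complex valued $f$,
\[
\Var(f)\le\sum_{i=1}^n\frac{\|\Delta_if\|_2^2}{1+\frac23\log_2\left(\|\Delta_if\|_2/\|\Delta_if\|_1\right)}.
\]
Equality holds for $f=x_1$ and for $f=x_1x_2$, so neither $1$ nor $\frac23$ can be increased.
\end{cor}

Part (b) improves each term of the Efron--Stein inequality \cite{ES}, with no loss in the constant.

\subsection{Background and a related inequality}

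Ledoux \cite{Led} surveys \eqref{eq:tal} and its applications. The inequality has been extended to other Markov semigroups \cite{CL}, to dependent measures \cite{KLMM} and to vector valued functions \cite{CE}, and there are quantum versions with explicit constants \cite{ChL}. A converse for Boolean functions, up to constant factors, is proved in \cite{KLSSS}. We do not know of an earlier determination of $K(\mu)$ for any $\mu$.

For comparison, take the uniform cube and follow the semigroup proof of \cite{CL,Led}, losing nothing beyond the hypercontractive and H\"older inequalities. This gives
\[
K(\mu)\le\sup_{L\ge0}\,(1+L)\int_0^1e^{-2L(1-\rho)/(1+\rho)}\,d\rho,
\]
which is numerically about $1.06$. The expression under the supremum equals $1$ at $L=0$ and tends to $1$ as $L\to\infty$. The difficulty in finding the exact constant therefore lies with influences whose ratio of norms is of moderate size.

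\medskip

The function of two variables in Theorem \ref{thm:main} already appears in \cite{Kiss}, for another purpose. Let $I_f(i)$ be the probability that $f$ is non-constant in its $i$th variable when the other variables are drawn at random. Hatami \cite{Hat} claimed that
\begin{equation}\label{eq:hat}
\Var(f)\le H\sum_{i=1}^n\frac{\|\Delta_if\|_2^2}{\log(1/I_f(i))}
\end{equation}
holds on every product space with $H=10$. (A term with $I_f(i)=1$ is infinite.) Kiss refuted the claim with this function, and noted that \eqref{eq:hat} holds on finite spaces with $H$ of order $\log(1/p)$; see also the erratum to \cite{Hat}. Here too the best constant can be found. Put
\begin{equation}\label{eq:alpha}
\delta=q-p,\qquad \alpha=\frac{\log(q/p)}{2(q-p)}=\sum_{j\ge0}\frac{\delta^{2j}}{2j+1},
\end{equation}
with $\alpha=1$ when $p=1/2$.

\begin{thm}\label{thm:hat}
For $(\Omega,\mu)$ as above, \eqref{eq:hat} holds for all $n$ and all $f:\Omega^n\to\mathbb R$ if and only if $H\ge2\alpha$.
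\end{thm}

For example, $H=10$ is valid for the uniform measure on $k$ points exactly when $k\le22007$. The number $2\alpha$ is the logarithmic Sobolev constant computed by Diaconis and Saloff-Coste \cite{DS}. Our lower bound in Theorem \ref{thm:hat} uses truncated tensor powers. The use of tensor powers to pass from Talagrand's inequality to a logarithmic Sobolev inequality is due to Bobkov and Houdr\'e \cite{BH}; see also \cite{CL}. The case of fair bits in Theorem \ref{thm:hat} is essentially known. The semigroup proof gives $H=2$, as written out for Boolean functions in \cite{Mit}, and Falik and Samorodnitsky \cite{FS} used truncated Krawtchouk polynomials to show that closely related constants are sharp.

\medskip

The proof of Theorem \ref{thm:main} starts from Talagrand's decomposition of the variance, which is also used in \cite{Kiss}. We reduce the problem to an estimate for a nonnegative function of mean one and second moment $R$. The spectral gap settles the range $R\le1/p$, whose two endpoints produce $A$ and $B$. For large $R$ we apply the logarithmic Sobolev inequality directly to a resolvent. On two points an intermediate range remains. There we use two elementary consequences of positivity, and we apply hypercontractivity to each martingale difference separately. The idea of treating martingale differences separately comes from \cite{FS}, where it is used with the logarithmic Sobolev inequality.

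\section{Proof of Theorem \ref{thm:main}}

We write $E$ for expectation and $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(\mu^n)$. Every $f$ is the orthogonal sum of the functions $f_S=\prod_{i\in S}\Delta_i\prod_{i\notin S}E_if$, for $S\subseteq\{1,\dots,n\}$. The operators
\[
N=\sum_i\Delta_i,\qquad T_\rho=\prod_i(E_i+\rho\Delta_i)
\]
multiply $f_S$ by $|S|$ and by $\rho^{|S|}$. For $0\le\rho<1$ the kernel of $T_\rho$ is positive, and hence so is that of $(1+N)^{-1}=\int_0^1T_\rho\,d\rho$. We set $K=\max\{A,B\}$, and note that $A\ge1$ and $\alpha\ge1$.

\subsection{The extremal functions}\label{sub:lower}

The function $f=\mathbf 1_\omega/p-\mathbf 1_{\omega'}/p'$ on $\Omega$ has mean zero, so $\Delta_1f=f$. Since $\|f\|_1=2$ and $\|f\|_2^2=1/p+1/p'$, the sum in \eqref{eq:tal} equals $\Var(f)/A$. Hence $K(\mu)\ge A$.

Now let $|\Omega|=2$, so that $A=1-\frac12\log(4pq)$. For $f=\mathbf 1_\omega(x_1)\mathbf 1_\omega(x_2)$ we have
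\[
\Var(f)=p^2q(1+p),\qquad\|\Delta_if\|_2^2=p^2q,\qquad\|\Delta_if\|_1=2p^2q.
\]
Both denominators in \eqref{eq:tal} equal $A+\frac12\log\frac1p$, and the sum equals $\Var(f)/B$. Hence $K(\mu)\ge B$.

For any $\Omega$, the inequality $\log(1/p)\le q/\sqrt p$ gives
\begin{equation}\label{eq:BA}
B-A=\frac q2\left(\Big(\frac12+\frac pq\Big)\log\frac1p-A\right)
\le\frac q2\left(\sqrt p-\frac12\log\Big(1+\frac p{p'}\Big)-(1-\log2)\right).
\end{equation}
If $|\Omega|\ge3$, then $p'\le q/2$, so $\frac12\log(1+p/p')\ge\frac12\log\frac{1+p}{1-p}\ge p$. As $\sqrt p-p\le\frac14<1-\log2$, we get $B<A$.

Thus $K(\mu)\ge K$ in all cases. It remains to prove that $K(\mu)\le K$.

\subsection{Reduction to a resolvent estimate}

\begin{lem}\label{lem:fibre}
If $\phi:\Omega\to\mathbb C$ has mean zero, then $\|\phi\|_2\le e^{A-1}\|\phi\|_1$.
\end{lem}

\begin{proof}
Assume that $\|\phi\|_1=1$, and put $t_j=\mu(\{j\})|\phi(j)|$. These numbers sum to $1$. None exceeds $1/2$, because the mean of $\phi$ is zero. Therefore
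\[
\|\phi\|_2^2=\sum_j\frac{t_j^2}{\mu(\{j\})}\le\frac12\sum_j\frac{t_j}{\mu(\{j\})}\le\frac1{4p}+\frac1{4p'}.\qedhere
\]
\end{proof}

For a function $G\ge0$ on $\Omega^n$, $n\ge0$, with $EG=1$, we use the notation
\[
R=EG^2,\qquad L=\tfrac12\log R,\qquad W_d=\sum_{|S|=d}\|G_S\|_2^2,\qquad
M=\langle G,(1+N)^{-1}G\rangle=\sum_{d\ge0}\frac{W_d}{1+d}.
\]
In particular $W_0=1$ and $\sum_dW_d=R$.

\begin{prop}\label{prop:main}
Every such $G$ satisfies $M\le U(R)$, where $U(R)=KR/(A+\frac12\log R)$.
\end{prop}

Let us see why this implies the theorem. Sharing $\|f_S\|_2^2$ equally among the elements of $S$ gives
\[
\Var(f)=\sum_i\langle\Delta_if,(1+N-\Delta_i)^{-1}\Delta_if\rangle.
\]
Let $g_i=(E_i|\Delta_if|^2)^{1/2}$, a function of the other $n-1$ variables. The operator in the $i$th term acts only on those variables, with a positive kernel. By the Cauchy--Schwarz inequality in $x_i$, that term does not decrease when $\Delta_if$ is replaced by $g_i$. Let $R_i,L_i,M_i$ be the quantities attached to $G=g_i/Eg_i$. We have $\|g_i\|_2=\|\Delta_if\|_2$, and Lemma \ref{lem:fibre} gives $Eg_i\le e^{A-1}\|\Delta_if\|_1$. Hence
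\begin{equation}\label{eq:red}
\Var(f)\le\sum_i\|\Delta_if\|_2^2\,\frac{M_i}{R_i},\qquad
\log\frac{e\|\Delta_if\|_2}{\|\Delta_if\|_1}\le A+L_i.
\end{equation}
So Proposition \ref{prop:main} yields $K(\mu)\le K$. We fix $G$ for the rest of this section.

\subsection{A consequence of the logarithmic Sobolev inequality}

Write $\Ent(F)=E(F\log F)-EF\log EF$. The next lemma is the only result that we quote.

\begin{lem}[Theorem A.1, Lemma 3.2 and Theorem 3.5 of \cite{DS}]\label{lem:DS}
Every real function $h$ on $\Omega^n$ satisfies
\begin{equation}\label{eq:lsi}
\Ent(h^2)\le2\alpha\langle h,Nh\rangle,
\end{equation}
and $2\alpha$ is the best constant already for $n=1$. Moreover,
\begin{equation}\label{eq:hyp}
\langle h,T_\rho h\rangle\le\|h\|_{3/2}^2\qquad\text{for }0\le\rho\le2^{-\alpha}.
\end{equation}
\end{lem}

Inequality \eqref{eq:hyp} is the dual form of the statement that $T_{\sqrt\rho}$ is a contraction from $L^2$ to $L^3$.

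\begin{lem}\label{lem:large}
Put $D=R/M-1\ge0$ and $z=e^{-\alpha-1/2}R^{-1/2}$. Then
\begin{equation}\label{eq:D}
L\le\alpha D+zD+\tfrac12z^2D^2.
\end{equation}
Consequently, $M\le U(R)$ whenever $1.05z\le K-\alpha$. In particular this holds if $0.235R^{-1/2}\le K-\alpha$.
\end{lem}

\begin{proof}
Let $h=(1+N)^{-1}G$ and $v=Eh^2$. Then $h>0$, $Eh=1$ and $M=E(Gh)=v+\langle h,Nh\rangle$. For a positive function $\kappa$, apply $\log t\ge1-1/t$ with $t=h/(\kappa\sqrt v)$. This gives
\[
\tfrac12\Ent(h^2)\ge E(h^2\log\kappa)+v-\sqrt v\,E(h\kappa)\ge E(h^2\log\kappa)+\tfrac12v-\tfrac12(E(h\kappa))^2.
\]
Together with \eqref{eq:lsi} we obtain
\begin{equation}\label{eq:weight}
E\left[h^2\left(\alpha+\tfrac12+\log\kappa\right)\right]\le\alpha M+\tfrac12(E(h\kappa))^2.
\end{equation}
Choose $\kappa=z\sqrt R\,(1+\lambda G)$, where $\lambda=(1-z)/(zR)>0$. Then
\[
\alpha+\tfrac12+\log\kappa=\log(1+\lambda G),\qquad E(h\kappa)=\frac M{\sqrt R}(1+zD).
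\]
The function $t/\log(1+t)=\int_0^1(1+t)^s\,ds$ is concave. Jensen's inequality for the probability measure $G\,d\mu^n$ therefore gives
\[
E\frac{G^2}{\log(1+\lambda G)}\le\frac R{\log(1+\lambda R)}=\frac R{\alpha+\frac12+L},
\]
where the integrand is $0$ if $G=0$. By the Cauchy--Schwarz inequality and \eqref{eq:weight},
\[
M^2=(E(Gh))^2\le\frac R{\alpha+\frac12+L}\left(\alpha M+\frac{M^2}{2R}(1+zD)^2\right).
\]
That is, $\alpha+\frac12+L\le\alpha(1+D)+\frac12(1+zD)^2$, which is \eqref{eq:D}.

Next note that
\begin{equation}\label{eq:zL}
zL\le e^{-3/2}Le^{-L}\le e^{-5/2}<0.1.
\end{equation}
If $M>U(R)$, then $1+D<(A+L)/K$, so $0\le D<L/K\le L$. Now \eqref{eq:D} and \eqref{eq:zL} give $L<(L/K)(\alpha+1.05z)$, that is, $K-\alpha<1.05z$. The last assertion follows from $1.05e^{-3/2}<0.235$.
\end{proof}

\subsection{Three estimates on the two-point space}

In this subsection $|\Omega|=2$. Let $\chi(\omega)=\sqrt{q/p}$ and $\chi(\omega')=-\sqrt{p/q}$, so that $G_S=\hat G(S)\prod_{i\in S}\chi(x_i)$ with real coefficients $\hat G(S)$.

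\begin{lem}\label{lem:lines}
We have $M\le\ell_1(R)$ and $M\le\ell_2(R)$, where
\[
\ell_1(R)=\frac{2+p}6R+\frac{1+2p}{6p},\qquad\ell_2(R)=\frac38R+\frac{11}{16}+\frac1{8p}.
\]
\end{lem}

\begin{proof}
Since $1/(1+d)\le1/3$ for $d\ge2$, we have $M\le\frac13(2+R)+\frac16W_1$. It suffices to bound $W_1$.

Let $\beta=p/q$. The kernel $\prod_i(1-\beta\chi(x_i)\chi(x_i'))$ of $T_{-\beta}$ is nonnegative, so
\[
0\le\langle G,T_{-\beta}G\rangle\le1-\beta W_1+\beta^2(R-1-W_1).
\]
Thus $W_1\le pR+1/p-2$, which gives the first bound.

Let $\psi=\sum_i\hat G(\{i\})\chi(x_i)$. Using the Cauchy--Schwarz inequality twice, and $\chi^2\le q/p$, we get
\[
W_1^2=(E(G\psi))^2\le E(G\psi^2)\le\frac qpW_1+2\sum_{i<j}\hat G(\{i\})\hat G(\{j\})\hat G(\{i,j\})\le\frac qpW_1+W_1\sqrt{2W_2}.
\]
Also $\sqrt{2W_2}\le\frac32+\frac13W_2\le\frac32+\frac13(R-1-W_1)$. Hence $W_1\le\frac R4+\frac18+\frac3{4p}$, which gives the second bound.
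\end{proof}

The third estimate rests on an inequality in one variable.

\begin{lem}\label{lem:two}
Let $p\ge1/4$ and $\gamma=\frac59(1-\frac49\delta^2)$. If $X:\Omega\to[0,\infty)$ has mean one, then
\[
EX^{5/3}-1\ge\gamma\Var(X).
\]
\end{lem}

\begin{proof}
For $1+w=s^3$ with $s\ge0$, expanding both sides shows that
\[
(1+w)^{5/3}-1-\frac53w-\frac{w^2}{81}\left(25+\frac{20}{1+w/4}\right)
=\frac{(s-1)^4\,(7+28s+70s^2+74s^3-19s^4-25s^5)}{81(s^3+3)}.
\]
If $-1\le w\le3$, then $s\le1.6$ and $19s^4+25s^5\le95s^3\le74s^3+34s^2$. So the right side is nonnegative.

We apply this to $Z=X-1$, which lies in $[-1,3]$ because $X\le1/p$. For some real $d$, $Z$ equals $qd$ with probability $p$ and $-pd$ with probability $q$. Put $r=1+qd/4$ and $r'=1-pd/4$. Since $pr+qr'=1$, the Cauchy--Schwarz inequality gives
\[
E\frac{Z^2}{1+Z/4}=\Big(\frac qr+\frac p{r'}\Big)EZ^2\ge4pq\,EZ^2=(1-\delta^2)EZ^2.
\]
Hence $EX^{5/3}-1\ge\frac1{81}(45-20\delta^2)EZ^2=\gamma\Var(X)$.
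\end{proof}

By \eqref{eq:alpha}, $(\alpha-1)/\delta^2$ increases with $\delta$. Its value at $\delta=1/2$ is $4(\log3-1)$, so
\begin{equation}\label{eq:alphaup}
\alpha\le1+0.395\,\delta^2\qquad\text{for }p\ge1/4.
\end{equation}

\begin{lem}\label{lem:mart}
Let $p\ge1/4$, $a=\frac16+0.092\,\delta^2$ and $b=\frac35+0.114\,\delta^2$. Then
\[
M\le\ell_3(R):=1+a(R-1)+b(R^{2/3}-1).
\]
\end{lem}

\begin{proof}
\textbf{Step 1.} We show that for $0<\rho\le2^{-\alpha}$,
\begin{equation}\label{eq:noise}
\sum_{d\ge1}\rho^{d-1}W_d\le\frac{R^{2/3}-1}{\gamma}.
\end{equation}
Let $X_j=E(G\mid x_1,\dots,x_j)$. Then $X_j-X_{j-1}=\chi(x_j)u_j$, where $u_j$ depends only on $x_1,\dots,x_{j-1}$. Grouping the sets $S$ by their largest element shows that the left side of \eqref{eq:noise} equals $\sum_j\langle u_j,T_\rho u_j\rangle$.

As $G\ge0$, the function $u_j$ vanishes where $X_{j-1}$ does, and we omit those points from the expectations below. By \eqref{eq:hyp}, H\"older's inequality and $EX_{j-1}=1$,
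\[
\langle u_j,T_\rho u_j\rangle\le\|u_j\|_{3/2}^2
=\left(E\left[\big(u_j^2X_{j-1}^{-1/3}\big)^{3/4}X_{j-1}^{1/4}\right]\right)^{4/3}\le E\big(u_j^2X_{j-1}^{-1/3}\big).
\]
Lemma \ref{lem:two}, applied to $X_j/X_{j-1}$ as a function of $x_j$, gives
\[
\gamma\,E\big(u_j^2X_{j-1}^{-1/3}\big)\le EX_j^{5/3}-EX_{j-1}^{5/3}.
\]
The right sides sum to $EG^{5/3}-1$. By Jensen's inequality for $G\,d\mu^n$ we have $EG^{5/3}\le R^{2/3}$, and \eqref{eq:noise} follows.

\textbf{Step 2.} Let $\tau=\frac13(1-0.276\,\delta^2)$, and define $\rho\in(0,\frac12]$ by $6(1-\rho)\tau=1$. By \eqref{eq:alphaup},
\[
\rho\le\tfrac12(1-0.276\,\delta^2)\le\tfrac12e^{-0.276\,\delta^2}\le2^{-\alpha}.
\]
For every integer $d\ge1$,
\[
\tfrac12-\tau+\tau\rho^{d-1}=\frac12-\frac16\sum_{j=0}^{d-2}\rho^j\ge\frac16+\frac{2^{1-d}}3\ge\frac1{1+d}.
\]
The last step is an equality for $d\le3$, reads $\frac5{24}\ge\frac15$ for $d=4$, and is clear for $d\ge5$. With \eqref{eq:noise} this gives
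\[
M\le1+(\tfrac12-\tau)(R-1)+\frac\tau\gamma(R^{2/3}-1).
\]
Finally $\frac12-\tau=a$, and $\frac\tau\gamma=\frac35\cdot\frac{1-0.276\,\delta^2}{1-4\delta^2/9}\le b$ because $\delta^2\le\frac14$.
\end{proof}

\subsection{Completion of the proof of Theorem \ref{thm:main}}

\begin{proof}[Proof of Proposition \ref{prop:main}]
We have $U''(R)=K(1-A-L)/(2R(A+L)^3)\le0$ for $R\ge1$. So an affine function lies below $U$ on an interval as soon as it does so at the two endpoints.

\medskip
\textbf{Step 1: $R\le1/p$.} Clearly $M\le(1+R)/2$. This bound is at most $U(R)$ at $R=1$ because $K\ge A$, and at $R=1/p$ because $K\ge B$.

From now on $R\ge1/p$. We record that $\ell_1(1/p)=(1+1/p)/2\le U(1/p)$, and that
\begin{equation}\label{eq:series}
1-\tfrac12\log(4pq)-\alpha=\sum_{j\ge1}\frac{\delta^{2j}}{2j(2j+1)}.
\end{equation}

\textbf{Step 2: $|\Omega|\ge3$.} Since $p'\le q/2$, we have $A\ge1-\frac12\log(4pq)+\frac12\log(1+p)$. By \eqref{eq:series},
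\[
K-\alpha\ge\frac{(1-2p)^2}6+\frac p2-\frac{p^2}4=\frac3{20}+\frac5{12}\Big(p-\frac15\Big)^2>\frac{0.235}{\sqrt3}.
\]
As $R\ge1/p\ge3$, Lemma \ref{lem:large} applies. In the remaining steps $|\Omega|=2$.

\medskip
\textbf{Step 3: $p\le1/4$.} Here $\alpha\ge\log3$, and \eqref{eq:series} gives $K-\alpha\ge1+\frac12\log\frac43-\log3>0.045$. If $R\ge6/p$, then $1.05z\le1.05/(3\sqrt{24e})<0.044$, so Lemma \ref{lem:large} applies.

On $[1/p,6/p]$ we use $\ell_1$. At $R=6/p$ we have $\ell_1(R)/R=(13+8p)/36\le5/12$, while $U(R)/R\ge A/(A+L)$. So we need $7A\ge5L$. Since $p^2q^7\le2^27^7/9^9$,
\[
14A-10L=14-\log(4^76^5p^2q^7)\ge14-\log(1.09\cdot10^6)>0.
\]

\textbf{Step 4: estimates for $p\ge1/4$.} Now $0\le\delta\le\frac12$ and $A\ge1+\delta^2/2$. The power series of $(3-\delta)\log\frac1{1-\delta}$ has nonnegative coefficients and begins with $3\delta+\frac12\delta^2+\frac12\delta^3+\frac5{12}\delta^4$. Therefore
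\begin{align*}
\frac{1+p}2\Big(1+\frac{\delta^2}2+\frac12\log\frac1p\Big)
&\ge1.0099+0.038\,\delta+\tfrac7{16}\delta^2-\tfrac1{16}\delta^3+\tfrac5{96}\delta^4\\
&\ge P:=1.0099+0.038\,\delta+0.419\,\delta^2.
\end{align*}
In particular $K\ge B\ge P$, and \eqref{eq:alphaup} gives
\begin{equation}\label{eq:gap}
K-\alpha\ge0.0099+0.038\,\delta.
\end{equation}
For $R\ge1/p$ the ratio $(A+\frac12\log\frac1p)/(A+L)$ is nondecreasing in $A$. Hence
\begin{equation}\label{eq:P}
\frac{U(R)}R\ge\frac Py,\qquad\text{where }y=1+\frac{\delta^2}2+L.
\end{equation}

We claim that $\ell_3\le U$ on $[10,576]$ if $\delta\le0.4$, and on $[16,125]$ if $0.4\le\delta\le0.5$. By \eqref{eq:P} it suffices to show that $F\le P$ there, where
\[
F=y\,\ell_3(R)/R=y\,(a+be^{-2L/3}+ce^{-2L}),\qquad c=1-a-b=\tfrac7{30}-0.206\,\delta^2>0.
\]
We first check that $F$ is convex in $L$ on these ranges. We have
\[
F''=\tfrac49e^{-2L/3}J,\qquad J=9c(y-1)R^{-2/3}-b(3-y).
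\]
For $y\ge3$, $J$ is positive. For $1<y<3$, the function $\frac{y-1}{3-y}e^{-4L/3}$ increases with $L$, since its logarithmic derivative is at least $2-\frac43$. So it is enough that $J>0$ at the left endpoint. For $R=10$ and $\delta\le0.4$,
\begin{align*}
J&\ge1.938\,(0.2333-0.206\,\delta^2)(1.151+\delta^2/2)-(0.6+0.114\,\delta^2)(0.849-\delta^2/2)\\
&\ge0.011-0.031\,\delta^2-0.143\,\delta^4>0.
\end{align*}
For $R=16$ and $0.4\le\delta\le0.5$, we have $J\ge9\cdot0.18\cdot1.46\cdot0.157-0.63\cdot0.54>0$.

It remains to check the four endpoints. If $\ell_3(R)/R\le m_0+m_1\delta^2$ and $1+L\le y_0$, then $\delta^2\le\frac14$ gives
\[
F\le y_0m_0+\left(\tfrac12m_0+y_0m_1+\tfrac18m_1\right)\delta^2.
\]
The values, with $m_0,m_1,y_0$ rounded up, are as follows.
\[
\begin{array}{c|ccc|c|c}
R&m_0&m_1&y_0&\text{lower bound for }P-F&\text{range of }\delta\\ \hline
10&0.4685&0.1244&2.1513&0.002+0.038\,\delta-0.099\,\delta^2&[0,0.4]\\
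576&0.2392&0.1054&4.1781&0.010+0.038\,\delta-0.155\,\delta^2&[0,0.4]\\
16&0.4194&0.1244&2.3863&0.009+0.038\,\delta-0.104\,\delta^2&[0,0.5]\\
125&0.2886&0.1132&3.4142&0.024+0.038\,\delta-0.126\,\delta^2&[0,0.5]
\end{array}
\]
Each quadratic is concave and is positive at both ends of its range. This proves the claim.

\medskip
\textbf{Step 5: $1/4\le p\le3/10$.} Here $0.4\le\delta\le0.5$. On $[1/p,16]$ we use $\ell_1$. At $R=16$,
\[
\frac{\ell_1(16)}{16}=\frac{17}{48}+\frac p6+\frac1{96p}\le0.439,\qquad
P-0.439\,y\ge-0.038+0.038\,\delta+0.199\,\delta^2>0.
\]
So $\ell_1(16)\le U(16)$ by \eqref{eq:P}. Lemma \ref{lem:mart} and Step 4 cover $[16,125]$. For $R\ge125$ Lemma \ref{lem:large} applies, since \eqref{eq:gap} gives $K-\alpha>0.025>0.235/\sqrt{125}$.

\medskip
\textbf{Step 6: $p\ge3/10$.} Here $\delta\le0.4$. We use $\ell_1$ on $[1/p,3/p]$ and $\ell_2$ on $[3/p,10]$. At the common endpoint,
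\[
\ell_1(3/p)=\frac{7+5p}{6p}\le\frac{20+11p}{16p}=\ell_2(3/p).
\]
Let $Y=A+\frac12\log\frac1p\ge1.346+\frac12\delta+\frac34\delta^2$. Since $K\ge\frac{1+p}2Y$, the inequality $\ell_2(3/p)\le U(3/p)$ follows from $(4+13p)Y\ge\frac12(20+11p)\log3$. The difference between these two sides is at least
\[
(10.5-6.5\,\delta)\left(1.346+\tfrac12\delta+\tfrac34\delta^2\right)-0.55\,(25.5-5.5\,\delta)\ge0.1-0.5\,\delta+2\delta^2>0.
\]
At $R=10$ we have
\[
\frac{\ell_2(10)}{10}=\frac{71}{160}+\frac1{40(1-\delta)}\le\frac{15}{32}+\frac\delta{40}+\frac{\delta^2}{24}\le0.486,
\]
and $y\le2.1513+\delta^2/2$. Therefore
\[
P-y\,\frac{\ell_2(10)}{10}\ge0.0014-0.016\,\delta+0.086\,\delta^2>0,
\]
so $\ell_2(10)\le U(10)$. Lemma \ref{lem:mart} and Step 4 cover $[10,576]$. For $R\ge576$ Lemma \ref{lem:large} applies, since \eqref{eq:gap} gives $K-\alpha\ge0.0099>0.235/24$.

All cases are now covered. Proposition \ref{prop:main} follows, and with it Theorem \ref{thm:main}.
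\end{proof}

\section{Proofs of Corollary \ref{cor:main} and Theorem \ref{thm:hat}}

\begin{proof}[Proof of Corollary \ref{cor:main}]
(a) Let $|\Omega|=2$. Then $\frac12\log\frac2{pq}=A+\frac32\log2-1>A+0.039$. The concave function $\sqrt p+\frac12\log q$ is largest when $\sqrt p=q$, where it is less than $0.378$. So \eqref{eq:BA} gives $B-A\le\frac12(0.378-0.306)=0.036$. Hence $K(\mu)<\frac12\log\frac2{pq}$. The ratio of these two quantities tends to $1$ as $p\to0$, so $K_1=\frac12$ is optimal.

For any $\Omega$ put $t=\log(1/p)\ge\log2$. Since $p'\ge p$,
\[
\frac At\le\frac12+\frac{1-\frac12\log2}t\le\frac1{\log2},\qquad
\frac Bt=\frac{1+p}2\Big(\frac At+\frac12\Big)\le\frac34\Big(\frac1{\log2}+\frac12\Big).
\]
The second bound is the larger one, and it is attained at $p=1/2$.

(b) Now $A=1$ and $K=\frac34(1+\frac12\log2)$. Put $\theta=2/(3\log2)<1$. By \eqref{eq:red} it suffices to show that $M\le R/(1+\theta L)$. The right side is concave in $R\ge1$, by the computation used for $U$, and it equals $(1+R)/2$ at $R=1$ and $R=2$. This settles $R\le2$. For $R\ge2$ we have $(1+L)/K\ge1+\theta L$, since both sides equal $4/3$ at $R=2$ and $1/K>\theta$. So Proposition \ref{prop:main} applies. The two cases of equality follow from Section \ref{sub:lower}.
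\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hat}]
In the notation of Lemma \ref{lem:large} we have $L\le\alpha(1+D)=\alpha R/M$. This is clear if $D\ge L$, and otherwise it follows from \eqref{eq:D} and \eqref{eq:zL}. The function $g_i$ used in \eqref{eq:red} is supported on a set of measure $I_f(i)$, so $R_i\ge1/I_f(i)$ by the Cauchy--Schwarz inequality. Thus $M_i/R_i\le2\alpha/\log(1/I_f(i))$, and \eqref{eq:hat} holds with $H=2\alpha$.

Conversely, suppose that \eqref{eq:hat} always holds with the constant $H$. Take a positive non-constant function $g$ on $\Omega$ with $Eg^2=1$, and let $0<s<\Ent(g^2)$. Define
\[
\Phi(x)=\prod_{i=1}^ng(x_i),\qquad f=\max\{\Phi-e^{ns/2},0\}.
\]
A $1$-Lipschitz map does not increase variance, so $\|\Delta_if\|_2^2\le\|\Delta_i\Phi\|_2^2=\Var(g)$. Markov's inequality gives $\mu^n(f>0)\le e^{-ns}$. Whenever $f$ is non-constant in $x_i$, it is positive for some value of $x_i$. Hence $I_f(i)\le e^{-ns}/p$.

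Under the product measure $\Phi^2d\mu^n$, the quantity $n^{-1}\log\Phi^2$ tends in probability to $\Ent(g^2)>s$. It follows that $Ef^2\to1$ as $n\to\infty$. Also $(Ef)^2\le e^{-ns}Ef^2\to0$. So \eqref{eq:hat} gives
\[
1-o(1)\le\frac{Hn\Var(g)}{ns-\log(1/p)}.
\]
Letting $n\to\infty$ and then $s\uparrow\Ent(g^2)$, we get $\Ent(g^2)\le H\Var(g)$. This extends to all real $g$ by homogeneity, continuity and $\Var(|g|)\le\Var(g)$. By Lemma \ref{lem:DS}, $H\ge2\alpha$.
\end{proof}

\end{document}
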